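# A SHORT PROOF OF A POSTERIORI RELIABILITY FOR FITZHUGH–NAGUMO OPTIMAL CONTROL UNDER A CONVEXITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a recent reliability theorem of Nguyen Duc Phuong for distributed control of the FitzHugh–Nagumo system. The theorem assumes bounded data, box constraints, and a regularization parameter above an explicit threshold. It bounds the errors in the control, states, and adjoints by the residuals of any bounded conforming approximation. We obtain it with the same threshold and constants, on any bounded open set, together with existence and uniqueness of the optimal control. The proof uses no compactness and does not differentiate the state or the objective with respect to the control. It rests on one residual comparison estimate and an exact formula for the increment of the cost.

**Keywords.** FitzHugh–Nagumo system, optimal control, a posteriori estimate, cost increment, invariant rectangle.

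**2020 Mathematics Subject Classification.** Primary 65M15; Secondary 49K20, 35K57.

## 1. Introduction

The equations of FitzHugh [8] and of Nagumo, Arimoto and Yoshizawa [12] couple a diffusing excitation $y$ to a recovery variable $z$ that obeys an ordinary differential equation. With a distributed control $u$, they read

$$
\begin{cases}
y_t-D\Delta y+f(y)+z=F+u & \text{in } Q=\Omega\times(0,T),\\
z_t+bz-\varepsilon y=0 & \text{in } Q,\\
y=0 & \text{on } \partial\Omega\times(0,T),\\
y(0)=y_0,\quad z(0)=z_0 & \text{in } \Omega .
\end{cases}
\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ is bounded and open, $T,D,b,\varepsilon>0$, and $f(s)=s(s-a)(s-1)$ with $0<a<1$. For $\alpha>0$ and real numbers $u_a<u_b$, the control problem is to minimize

$$
j(u)=\tfrac12\|y_u-y_d\|_{L^2(Q)}^2+\tfrac12\|z_u-z_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(Q)}^2
\tag{1.2}
$$

over $\mathcal U_{\rm ad}=\{u\in L^2(Q):u_a\le u\le u_b\text{ a.e.}\}$, where $(y_u,z_u)$ solves (1.1). The data $F,y_d,z_d,y_0,z_0$ are essentially bounded throughout.

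First- and second-order theory for control of this system is due to Casas, Ryll and Tröltzsch [3, 4]. Tröltzsch and Volkwein [17] bounded the control error in linear-quadratic problems by the defect in the variational inequality. Kammann, Tröltzsch and Volkwein [9] treated semilinear problems by means of the reduced Hessian, and Lu [11] derived residual estimates for parabolic problems with memory.

Our subject is the main result of Phuong [13, Theorem 7.3]. On an interval or polygon, and for $\alpha$ above an explicit threshold, it gives residual bounds for all five unknowns of the optimality system. The proof in [13], the only one we know, obtains a minimizer by weak compactness and the Aubin–Lions theorem. It then differentiates the control-to-state map twice, computes the Hessian of $j$, and integrates a lower bound for that Hessian.

We show that these steps can be omitted. The proof given here has three parts.

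- One invariant-rectangle lemma constructs both the state and the adjoint, with their pointwise bounds. It replaces the truncation argument for the state and the separate comparison system for the adjoint in [13].
- One estimate compares an exact solution with an arbitrary reconstruction. An exact solution is itself a reconstruction with zero residuals, so the two residual bounds and the two Lipschitz bounds of [13] are all special cases.
- One integration by parts gives the increment of $j$ exactly. Above the threshold, this shows that $u\mapsto\alpha u+p_u$ is strongly monotone, where $p_u$ is the adjoint of $y_u$. The contraction principle then solves the optimality system, and the same formula shows that its solution is the global minimizer.

The individual devices have precedents. The increment formula is a parabolic form of the one that Ahmad Ali, Deckelnick and Hinze [1], [2, (2.2)–(2.3)] use to recognize global minima of elliptic problems; see also [5] for exact increments in evolution problems. They apply it at a stationary point, whereas we apply it at every admissible control. The projection argument is that of Lions and Stampacchia [10]. Invariant rectangles for (1.1) go back to Rauch and Smoller [14], and the linear shift in Lemma 2.2 is familiar from monotone iteration [16]. From [13] we keep the estimator, the constants, the energy weights, and the concluding comparison with the exact adjoint at the approximate control.

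The reliability theorem appears as Theorem 5.1. Like its original, it requires the threshold condition (4.1), and it gives upper bounds only. We do not reprove the existence of minimizers below the threshold [13, Theorem 3.1], which the theorem does not need. No result of [13] is used in our proofs.

Section 2 solves the state and adjoint systems. Section 3 contains the comparison estimate, and Section 4 constructs the optimal control. Section 5 proves the theorem, and Section 6 concludes.

## 2. The state and adjoint systems

Let $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$, the latter normed by $\|\nabla v\|$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_Q$, $(\cdot,\cdot)_Q$ for the norm and inner product of $L^2(Q)$, also for vector-valued functions. Fix $C_P$ with $\|v\|\le C_P\|\nabla v\|$ on $V$, so that $\|g\|_{V^*}\le C_P\|g\|$ for $g\in H$. Put

$$
W=L^2(0,T;V)\cap H^1(0,T;V^*),\qquad \mathbb W=W\times H^1(0,T;H).
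$$

Two standard facts of linear theory are used; see [6, Chapter XVIII] and [7, Chapter 1].

- **(F1)** $W\subset C([0,T];H)$. For $v,w\in W$, the function $t\mapsto\int_\Omega vw$ is absolutely continuous with derivative $\langle v',w\rangle+\langle w',v\rangle$.
- **(F2)** The Dirichlet heat semigroup $e^{tD\Delta}$ is strongly continuous on $H$ and increases neither the $L^2$ norm nor the $L^\infty$ norm. For $v_0\in H$ and $g\in L^2(Q)$, Duhamel's formula gives a solution $v\in W$ of $v'-D\Delta v=g$, $v(0)=v_0$.

The constants are those of [13]. We have $f'\ge-\kappa$ with $\kappa=(1-a+a^2)/3$, and we set

$$
c=2\kappa+1,\qquad E_T=e^{cT},\qquad C_E=1+(1+cT)E_T,\qquad C_0=\sqrt{TE_T}.
$$

Let $U_*=\max\{|u_a|,|u_b|\}$. Since $f$ grows cubically, we can fix $M\ge\|y_0\|_\infty$ such that

$$
\pm f(\pm M)\ge\|F\|_\infty+U_*+Z_*,\qquad Z_*=\max\{\|z_0\|_\infty,\varepsilon M/b\}.
\tag{2.1}
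$$

Finally, put

$$
\delta=M+\|y_d\|_\infty+Z_*+\|z_d\|_\infty,\qquad K=\kappa+\varepsilon+1,\qquad B_p=\delta Te^{KT},\qquad M_2=6M+2(1+a).
$$

Note that $|f''|\le M_2$ on $[-M,M]$.

A *state* is a bounded solution $(y,z)\in\mathbb W$ of (1.1). Its *adjoint* is a solution $(p,q)\in\mathbb W$ of

$$
-p_t-D\Delta p+f'(y)p-\varepsilon q=y-y_d,\qquad -q_t+bq+p=z-z_d,\qquad p(T)=q(T)=0.
\tag{2.2}
$$

### 2.1. A common energy estimate

Rescale the unknowns as

$$
\mathbf y=(y,z/\sqrt\varepsilon),\qquad \mathbf p=(p,\sqrt\varepsilon\,q),
$$

and form $\mathbf y_0,\mathbf y_d$ in the same way as $\mathbf y$. Let $\mathbf e=(1,0)$, $Nw=(w_1,\varepsilon w_2)$, and

$$
\mathcal Lw=(-D\Delta w_1+\sqrt\varepsilon\,w_2,\ bw_2-\sqrt\varepsilon\,w_1),\qquad
\mathcal L^*w=(-D\Delta w_1-\sqrt\varepsilon\,w_2,\ bw_2+\sqrt\varepsilon\,w_1).
$$

These two operators are adjoint to each other. The systems (1.1) and (2.2) become

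$$
\mathbf y'+\mathcal L\mathbf y+f(y)\mathbf e=(F+u)\mathbf e,\qquad \mathbf y(0)=\mathbf y_0,
\tag{2.3}
$$

$$
-\mathbf p'+\mathcal L^*\mathbf p+f'(y)p\,\mathbf e=N(\mathbf y-\mathbf y_d),\qquad \mathbf p(T)=0.
\tag{2.4}
$$

For $w\in\mathbb W$ and $g\in L^2(0,T;V^*\times H)$, define

$$
\|w\|_{\mathcal E}^2=\sup_t\|w(t)\|^2+\int_0^T\big(D\|\nabla w_1\|^2+b\|w_2\|^2\big)\,dt,\qquad
\|g\|_*^2=\int_0^T\big(D^{-1}\|g_1\|_{V^*}^2+b^{-1}\|g_2\|^2\big)\,dt .
$$

The state and adjoint norms of [13] are

$$
\|(y,z)\|_{\mathcal E_s}=\|(y,z/\sqrt\varepsilon)\|_{\mathcal E},\qquad
\|(p,q)\|_{\mathcal E_a}=\|(p,\sqrt\varepsilon\,q)\|_{\mathcal E}.
$$

To carry energy bounds and $L^2(Q)$ bounds together, we use

$$
|\!|\!|w|\!|\!|=\max\big\{C_E^{-1/2}\|w\|_{\mathcal E},\ C_0^{-1}\|w\|_Q\big\}.
$$

**Lemma 2.1.** *Let $w\in\mathbb W$, $g\in L^2(0,T;V^*\times H)$ and $\phi,k\in L^2(Q)$, with $\phi w_1\ge-\kappa w_1^2$ a.e. If $w'+\mathcal Lw+\phi\,\mathbf e=g+k\,\mathbf e$, then*

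$$
|\!|\!|w|\!|\!|^2\le\|w(0)\|^2+\|g\|_*^2+\|k\|_Q^2 .
\tag{2.5}
$$

*If instead $-w'+\mathcal L^*w+\phi\,\mathbf e=g+k\,\mathbf e$, then (2.5) holds with $w(T)$ in place of $w(0)$.*

*Proof.* Let $B$ be the right side of (2.5), and put $E=\|w\|^2$ and

$$
\mathcal D=D\|\nabla w_1\|^2+b\|w_2\|^2=\langle\mathcal Lw,w\rangle=\langle\mathcal L^*w,w\rangle .
$$

Testing with $w$ and using Young's inequality, we obtain

$$
E'+\mathcal D\le cE+D^{-1}\|g_1\|_{V^*}^2+b^{-1}\|g_2\|^2+\|k\|^2 .
$$

Multiply by $e^{-ct}$ and integrate to get $E(t)+\int_0^t\mathcal D\le E_TB$. Hence $\|w\|_Q^2\le C_0^2B$ and $\|w\|_{\mathcal E}^2\le2E_TB$. Moreover $2E_T\le C_E$, because $(1-cT)e^{cT}\le1$. The second case follows by reversing time. □

### 2.2. Existence and pointwise bounds

**Lemma 2.2.** *Let $m_1,m_2\in C^1([0,T])$ be nonnegative, and let $\mathcal B(t)=\{\xi\in\mathbb R^2:|\xi_i|\le m_i(t),\ i=1,2\}$. Let $g_1,g_2$ be polynomials in $\xi$ with coefficients in $L^\infty(Q)$. Suppose that, a.e. in $Q$ and for $i=1,2$,*

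$$
\pm g_i(\xi)\le m_i'(t)\qquad\text{whenever }\xi\in\mathcal B(t)\text{ and }\xi_i=\pm m_i(t).
\tag{2.6}
$$

*Then, for measurable initial data $w^0$ with values in $\mathcal B(0)$, the system*

$$
w_1'-D\Delta w_1=g_1(w),\qquad w_2'=g_2(w),\qquad w(0)=w^0
$$

*has a solution $w\in\mathbb W$ with $\|w_i(t)\|_\infty\le m_i(t)$ for all $t$.*

*Proof.* Let $\ell>0$ be a Lipschitz constant for $(g_1,g_2)$ on $\mathcal B(t)$, uniform over $Q$. On $\mathcal B(t)$, the function $\ell\xi_i+g_i(\xi)$ is nondecreasing in $\xi_i$. Its values therefore lie between those on the two faces $\xi_i=\pm m_i$, and (2.6) gives

$$
|\ell\xi_i+g_i(\xi)|\le\ell m_i+m_i' .
$$

Let $\mathcal K$ be the nonempty closed set of $w\in C([0,T];H\times H)$ with $\|w_i(t)\|_\infty\le m_i(t)$ for all $t$. With $\Sigma_1(t)=e^{-\ell t}e^{tD\Delta}$ and $\Sigma_2(t)=e^{-\ell t}I$, define on $\mathcal K$

$$
(\mathcal Tw)_i(t)=\Sigma_i(t)w_i^0+\int_0^t\Sigma_i(t-s)\big(\ell w_i+g_i(w)\big)(s)\,ds .
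$$

By (F2),

$$
\|(\mathcal Tw)_i(t)\|_\infty\le e^{-\ell t}m_i(0)+\int_0^te^{-\ell(t-s)}(\ell m_i+m_i')(s)\,ds=m_i(t),
$$

so $\mathcal T$ maps $\mathcal K$ into itself. Also $\|(\mathcal Tw-\mathcal T\tilde w)(t)\|\le2\ell\int_0^t\|w-\tilde w\|\,ds$. Thus $\mathcal T$ is a contraction, with factor $1/2$, for the norm $\sup_te^{-4\ell t}\|w(t)\|$. By (F2), its fixed point lies in $\mathbb W$ and solves the system. □

**Proposition 2.3.** *Every $u\in\mathcal U_{\rm ad}$ has a unique state $(y_u,z_u)$ and a unique adjoint $(p_u,q_u)$. They satisfy $|y_u|\le M$, $|z_u|\le Z_*$ and $|p_u|,|q_u|\le B_p$ a.e.*

*Proof.* For the state, apply Lemma 2.2 with $(m_1,m_2)=(M,Z_*)$ and

$$
g(\xi)=\big(F+u-f(\xi_1)-\xi_2,\ \ \varepsilon\xi_1-b\xi_2\big).
$$

Condition (2.6) follows from (2.1).

For the adjoint, replace $t$ by $T-t$ in (2.2). Apply the lemma with $m_1=m_2=m=\delta te^{Kt}$ and

$$
g(\xi)=\big(y_u-y_d-f'(y_u)\xi_1+\varepsilon\xi_2,\ \ z_u-z_d-\xi_1-b\xi_2\big).
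$$

On the respective faces, $\pm g_1\le\delta+(\kappa+\varepsilon)m$ and $\pm g_2\le\delta+m$. Both bounds are at most $\delta+Km\le m'$, and $m\le m(T)=B_p$.

Since $f'\ge-\kappa$, the difference of two solutions of (2.3), or of (2.4), satisfies the hypotheses of Lemma 2.1 with zero data. It therefore vanishes. □

## 3. Reconstructions and residual estimates

A *reconstruction* consists of a control $U\in\mathcal U_{\rm ad}$ and pairs $(Y,Z),(P,Q_h)\in\mathbb W$ with $Y,P\in L^\infty(Q)$. This class contains the bounded conforming reconstructions of [13]. The residuals are

$$
\begin{aligned}
R_y&=F+U-Y_t+D\Delta Y-f(Y)-Z, & R_z&=\varepsilon Y-Z_t-bZ,\\
R_p&=Y-y_d+P_t+D\Delta P-f'(Y)P+\varepsilon Q_h,\quad & R_q&=Z-z_d+(Q_h)_t-bQ_h-P .
\end{aligned}
$$

Rescale as before:

$$
\mathbf Y=(Y,Z/\sqrt\varepsilon),\quad \mathbf P=(P,\sqrt\varepsilon\,Q_h),\quad
\mathbf R=(R_y,R_z/\sqrt\varepsilon),\quad \mathbf S=(R_p,\sqrt\varepsilon\,R_q).
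$$

The definitions of the residuals then say that

$$
\begin{aligned}
\mathbf Y'+\mathcal L\mathbf Y+f(Y)\mathbf e&=(F+U)\mathbf e-\mathbf R,\\
-\mathbf P'+\mathcal L^*\mathbf P+f'(Y)P\,\mathbf e&=N(\mathbf Y-\mathbf y_d)-\mathbf S .
\end{aligned}
\tag{3.1}
$$

Put

$$
L_R=6\max\{M,\|Y\|_\infty\}+2(1+a),\qquad B_R=1+L_R\|P\|_\infty,
$$

$$
\Gamma_R=\big(C_P^2D^{-1}B_R^2+\varepsilon^2/b\big)^{1/2},\qquad
\Gamma_0=\big(C_P^2D^{-1}(1+M_2B_p)^2+\varepsilon^2/b\big)^{1/2},
$$

and

$$
A_s=\|\mathbf y_0-\mathbf Y(0)\|^2+\|\mathbf R\|_*^2,\qquad
A_a=\|\mathbf P(T)\|^2+2\|\mathbf S\|_*^2+2C_0^2\Gamma_R^2A_s .
\tag{3.2}
$$

Since

$$
\|\mathbf R\|_*^2=\int_0^T\Big(\frac{\|R_y\|_{V^*}^2}{D}+\frac{\|R_z\|^2}{\varepsilon b}\Big)dt,\qquad
\|\mathbf S\|_*^2=\int_0^T\Big(\frac{\|R_p\|_{V^*}^2}{D}+\frac{\varepsilon\|R_q\|^2}{b}\Big)dt,
$$

these are exactly the estimators $A_s$ and $A_a$ of [13, (6.1), (7.2)].

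**Proposition 3.1.** *For every $u\in\mathcal U_{\rm ad}$ and every reconstruction,*

$$
|\!|\!|\mathbf y_u-\mathbf Y|\!|\!|^2\le A_s+\|u-U\|_Q^2,
\tag{3.3}
$$

$$
|\!|\!|\mathbf p_u-\mathbf P|\!|\!|^2\le\|\mathbf P(T)\|^2+\big(\|\mathbf S\|_*+C_0\Gamma_R\,|\!|\!|\mathbf y_u-\mathbf Y|\!|\!|\big)^2 .
\tag{3.4}
$$

*Proof.* Let $w=\mathbf y_u-\mathbf Y$ and $r=\mathbf p_u-\mathbf P$. Subtracting (3.1) from (2.3) and (2.4) gives

$$
w'+\mathcal Lw+\big(f(y_u)-f(Y)\big)\mathbf e=\mathbf R+(u-U)\mathbf e,
\tag{3.5}
$$

$$
-r'+\mathcal L^*r+f'(y_u)r_1\,\mathbf e=\mathbf S+g,\qquad g=Nw-\big(f'(y_u)-f'(Y)\big)P\,\mathbf e .
$$

Lemma 2.1 applies to both equations, and for the first it gives (3.3). By the mean value theorem, $|g_1|\le B_R|w_1|$, while $g_2=\varepsilon w_2$. Hence $\|g\|_*\le\Gamma_R\|w\|_Q\le C_0\Gamma_R|\!|\!|w|\!|\!|$, and (3.4) follows. □

**Corollary 3.2.** *For every reconstruction and all $u,v\in\mathcal U_{\rm ad}$,*

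$$
|\!|\!|\mathbf p_U-\mathbf P|\!|\!|\le\sqrt{A_a},
\tag{3.6}
$$

$$
|\!|\!|\mathbf y_u-\mathbf y_v|\!|\!|\le\|u-v\|_Q,\qquad
|\!|\!|\mathbf p_u-\mathbf p_v|\!|\!|\le C_0\Gamma_0\|u-v\|_Q .
\tag{3.7}
$$

*Proof.* For (3.6), take $u=U$ in Proposition 3.1 and use $(s+t)^2\le2s^2+2t^2$. For (3.7), take the reconstruction $(U,\mathbf Y,\mathbf P)=(v,\mathbf y_v,\mathbf p_v)$. Then $A_s$, $\mathbf S$ and $\mathbf P(T)$ vanish, and $\Gamma_R\le\Gamma_0$ by Proposition 2.3. □

## 4. Optimal controls and the cost increment

Define $G(u)=\alpha u+p_u$ and $\mu=\alpha-M_2B_pC_0^2$. The convexity condition [13, (3.8)] is

$$
\mu>0 .
\tag{4.1}
$$

We will not need to know that $G$ is the derivative of $j$.

**Lemma 4.1.** *For all $u,v\in\mathcal U_{\rm ad}$,*

$$
j(v)\ge j(u)+(G(u),v-u)_Q+\tfrac\mu2\|v-u\|_Q^2 .
\tag{4.2}
$$

*Consequently,*

$$
(G(v)-G(u),v-u)_Q\ge\mu\|v-u\|_Q^2 .
\tag{4.3}
$$

*Proof.* Put $h=v-u$, $w=\mathbf y_v-\mathbf y_u$, and $\omega=f(y_v)-f(y_u)-f'(y_u)w_1$. By (2.3),

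$$
w'+\mathcal Lw+f'(y_u)w_1\,\mathbf e=(h-\omega)\mathbf e,\qquad w(0)=0 .
$$

Test this equation with $\mathbf p_u$ and integrate by parts using (F1). Since $\mathbf p_u(T)=0$, equation (2.4) gives

$$
(N(\mathbf y_u-\mathbf y_d),w)_Q=(p_u,h-\omega)_Q .
$$

The two tracking terms in (1.2) add up to $\frac12(N(\mathbf y_u-\mathbf y_d),\mathbf y_u-\mathbf y_d)_Q$. Expanding the squares therefore yields the identity

$$
j(v)-j(u)=(G(u),h)_Q+\tfrac\alpha2\|h\|_Q^2+\tfrac12(Nw,w)_Q-(p_u,\omega)_Q .
\tag{4.4}
$$

Both $y_u$ and $y_v$ take values in $[-M,M]$, so $|\omega|\le\frac12M_2w_1^2$ by Taylor's formula for the cubic $f$. With $|p_u|\le B_p$ and (3.7), we get

$$
|(p_u,\omega)_Q|\le\tfrac12M_2B_p\|w_1\|_Q^2\le\tfrac12M_2B_pC_0^2\|h\|_Q^2 .
$$

As $(Nw,w)_Q\ge0$, this proves (4.2). Exchange $u$ and $v$ and add the two inequalities to obtain (4.3). □

The *optimality system* consists of (1.1), (2.2), and

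$$
\bar u\in\mathcal U_{\rm ad},\qquad (G(\bar u),v-\bar u)_Q\ge0\quad\text{for all }v\in\mathcal U_{\rm ad}.
\tag{4.5}
$$

**Proposition 4.2.** *Under (4.1), the inequality (4.5) has exactly one solution, and this solution is the unique global minimizer of $j$.*

*Proof.* Let $\Pi$ be the projection of $L^2(Q)$ onto the closed convex set $\mathcal U_{\rm ad}$. For any $\theta>0$, the solutions of (4.5) are the fixed points of $\Phi(u)=\Pi(u-\theta G(u))$. By (3.7), $G$ is Lipschitz with constant $\lambda=\alpha+C_0^2\Gamma_0$. Take $\theta=\mu/\lambda^2$. Since $\Pi$ is nonexpansive, (4.3) gives

$$
\|\Phi(u)-\Phi(v)\|_Q^2\le(1-2\theta\mu+\theta^2\lambda^2)\|u-v\|_Q^2=\big(1-\mu^2/\lambda^2\big)\|u-v\|_Q^2 .
$$

So $\Phi$ has exactly one fixed point $\bar u$. By (4.2) and (4.5), $j(v)\ge j(\bar u)+\frac\mu2\|v-\bar u\|_Q^2$ for every $v\in\mathcal U_{\rm ad}$. □

## 5. Optimal-control reliability

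For a reconstruction, the control residual of [13, (7.4)] is

$$
\rho_U=\begin{cases}
\min\{\alpha U+P,0\}&\text{where }U=u_a,\\
\alpha U+P&\text{where }u_a<U<u_b,\\
\max\{\alpha U+P,0\}&\text{where }U=u_b,
\end{cases}
\qquad \eta_u=\|\rho_U\|_Q .
$$

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^n$ be bounded and open, let the data be essentially bounded, and suppose that (4.1) holds. Then the optimality system has a unique solution $(\bar y,\bar z,\bar p,\bar q,\bar u)$, and $\bar u$ is the unique global minimizer of (1.2). Given any reconstruction, put*

$$
B_u=\mu^{-1}\big(\eta_u+\sqrt{TE_TA_a}\big),\qquad K_a=\sqrt{C_E}\,C_0\Gamma_0 .
$$

*Then*

$$
\|\bar u-U\|_Q\le B_u,
\tag{5.1}
$$

$$
\|(\bar y-Y,\bar z-Z)\|_{\mathcal E_s}\le\sqrt{C_E(A_s+B_u^2)}\le\sqrt{C_EA_s}+\sqrt{C_E}\,B_u,
\tag{5.2}
$$

$$
\|(\bar p-P,\bar q-Q_h)\|_{\mathcal E_a}\le\sqrt{C_EA_a}+K_aB_u .
\tag{5.3}
$$

*Proof.* The first assertion follows from Propositions 2.3 and 4.2. Let $h=U-\bar u$. Then $(\alpha U+P-\rho_U)h\le0$ a.e. Indeed, the first factor is nonnegative where $U=u_a$, and there $h\le0$. Both signs are reversed where $U=u_b$, and the first factor vanishes elsewhere. Using (4.3), (4.5) and (3.6), we find

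$$
\mu\|h\|_Q^2\le(G(U),h)_Q\le(\rho_U+p_U-P,h)_Q\le\big(\eta_u+C_0\sqrt{A_a}\big)\|h\|_Q .
$$

This is (5.1). Taking $u=\bar u$ in (3.3) gives (5.2). Finally, (3.6) and (3.7) give

$$
|\!|\!|\mathbf p_{\bar u}-\mathbf P|\!|\!|\le|\!|\!|\mathbf p_U-\mathbf P|\!|\!|+|\!|\!|\mathbf p_{\bar u}-\mathbf p_U|\!|\!|\le\sqrt{A_a}+C_0\Gamma_0B_u,
$$

and multiplication by $\sqrt{C_E}$ yields (5.3). □

**Remark 5.2** (Discrete schemes and computability). The right sides of (5.1)–(5.3) depend only on the data and the reconstruction. The fully discrete scheme of [13, Section 4] produces an admissible control and, at each time level, bounded finite-element functions $Y^k,P^k\in V$ and $Z^k,Q^k\in H$. Their continuous, piecewise affine interpolants in time form a reconstruction. Theorem 5.1 thus applies to that scheme, even when the discrete equations are solved inexactly.

For such interpolants, $R_y(t)$ and $R_p(t)$ have the form $g+D\Delta v$ with known $g\in H$ and $v\in V$. For any $\sigma\in H(\operatorname{div};\Omega)$, writing

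$$
g+D\Delta v=(g+\operatorname{div}\sigma)+\operatorname{div}(D\nabla v-\sigma)
$$

gives the usual flux majorant [15], also employed in [13]:

$$
\|g+D\Delta v\|_{V^*}\le C_P\|g+\operatorname{div}\sigma\|+\|D\nabla v-\sigma\| .
$$

The bounds in the theorem increase with the dual norms, so these majorants may be substituted for them.

**Remark 5.3** (A weaker threshold). In (4.4), one may keep the term $\frac12(Nw,w)_Q\ge\frac12\|w_1\|_Q^2$ instead of discarding it. Then (4.2) holds with $\mu$ replaced by

$$
\mu_*=\alpha-\max\{M_2B_p-1,0\}\,C_0^2\ge\mu .
$$

The later proofs use $\mu$ only through (4.2) and (4.3). Theorem 5.1 therefore remains true with $\mu_*$ in place of $\mu$ whenever $\mu_*>0$. If $M_2B_p\le1$, this covers every $\alpha>0$.

## 6. Conclusion

For bounded data and under the condition (4.1), the reliability theorem of [13] follows from linear heat theory, the contraction principle, one comparison estimate, and the identity (4.4). The identity takes the place of the first and second derivatives of the reduced problem, and the monotonicity it provides makes a compactness argument unnecessary. The original constants are preserved, and no condition on the dimension or on the boundary of $\Omega$ is required. Lower error bounds, and control estimates when $\mu_*\le0$, are not addressed here.
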